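\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{varalgorithm}[1]
	{\algorithm\renewcommand{\thealgorithm}{#1}}
	{\endalgorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\intercal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{E_{\mathrm{star}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Unknown Payoff Transformations in\\ Positive-Negative Definite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
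\maketitle

\begin{abstract}
Bailey's positive-negative definite games multiply each agent's payoff matrices in an unconstrained zero-sum network by a positive-definite matrix.
We show that when these matrices are unknown and have joint condition number at most $\kappa$, the best dimension-free bound on the normalized Nash residual after $T$ rounds of gradient feedback is $(1-o(1))\min\{1,\sqrt{\kappa}/T\}$.
A variant of alternating gradient descent attains this bound, and randomized algorithms cannot improve it.
We then consider stars with $N$ one-dimensional leaves and scalar transformations.
For $\kappa\ge2$ and $\varepsilon$ below an absolute constant, we prove that, up to powers of $\ln N$, the optimal deterministic algorithm reaches residual $\varepsilon$ in $\min\{N,\ \sqrt{\kappa}/\varepsilon,\ (N\ln^2\kappa/\varepsilon^2)^{1/3}\}$ rounds.
\end{abstract}

\section{Introduction}

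We consider learning from gradient feedback in unconstrained network games where each agent $i$ solves
\begin{align*}
&\max_{z_i\in\R^{S_i}}\left\langle z_i,\ P_i\sum_{j\neq i}A^{(ij)}z_j-b_i\right\rangle,\\
&\text{with $P_i$ symmetric positive-definite and } A^{(ij)}=-[A^{(ji)}]^\tp .
\end{align*}
These are the network positive-negative definite games of Bailey \cite{bailey}.
Taking $P_i=I$ gives a zero-sum network.
Taking each $P_i$ to be a multiple of $I$ gives a weighted zero-sum network (see e.g., \cite{leonardos}), in which the agents measure the same transfers in different units.

The main theorem of \cite{bailey} is that the time-average of alternating gradient descent converges to the set of Nash equilibria at rate $O(1/T)$ in these games.
For zero-sum games this is the best dimension-free rate, and the optimal constant for deterministic algorithms goes back to Nemirovsky \cite{nemirovsky} (see also \cite{ouyang,yoon}).
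However, the constant in \cite{bailey} depends on the matrices $P_i$, because the proof bounds the strategies in a norm defined by those matrices.
Xue and Bailey \cite{xue} likewise note that rescaling the agents can introduce conditioning factors into Euclidean rates.
We are not aware of any lower bound that determines whether these factors are necessary.

Finding an equilibrium from gradient feedback amounts to solving a linear system using products with a matrix but not with its transpose \cite{halikias}.
For arbitrary matrices, the number of products must be linear in the dimension, even with randomization \cite{derezinski}.
The hard instances there are random orthogonal matrices.
They do not arise from positive-negative definite games, whose eigenvalues are purely imaginary.
Finer bounds for normal matrices are given in \cite{chen}, where the upper bounds for non-normal matrices again carry a conditioning factor.

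\subsection{Our Motivations}

Bailey observes that in a positive-negative definite game, one agent's payoff matrix does not determine the other's.
This missing information is the only possible source of a slower rate: an algorithm that is told the matrices $P_i$ can match the zero-sum guarantee exactly (Remark \ref{rem:known}).
An algorithm that is not told them might hope to learn them during play, particularly when each $P_i$ is a single number.
Our goal is to find out how much such learning can achieve.

\subsection{Our Contributions}

We measure error by the norm of the joint gradient, normalized as in Section \ref{sec:prelim}, and we let $\kappa$ bound the condition number of $\diag(P_1,P_2,\dots)$.

First, we show that when the dimensions are unrestricted, trying to learn the transformations gains essentially nothing.
A variant of alternating gradient descent has error at most $\sqrt{\kappa}/T$ after $T$ rounds.
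For every randomized algorithm, there is a 2-agent game on which the expected error is at least $(1-O(T^{-1/3}))\min\{1,\sqrt{\kappa}/T\}$ (Theorem \ref{thm:general}).
Thus, alternating gradient descent can be made optimal in its dependence on $T$, its dependence on $\kappa$, and its leading constant.
In particular, no rate of convergence holds uniformly over all positive-negative definite games.

Our main result concerns scalar transformations, where the answer is different.
We study stars in which one central agent plays against $N$ leaves with one-dimensional strategies; unconstrained games between one agent and many are also studied in \cite{anagnostides}.
For $\kappa\geq2$ and $T\le N/(4\log_2(2N))$, the best error that a deterministic algorithm can guarantee is
\begin{align*}
\min\left\{1,\ \frac{\sqrt{\kappa}}{T},\ \frac{\sqrt{N}\,\ln\kappa}{T^{3/2}}\right\}
\end{align*}
up to powers of $\ln N$ (Theorems \ref{thm:starUpper} and \ref{thm:starLower}, with Proposition \ref{prop:upper}).
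The third term comes from a new centralized algorithm whose dependence on $\kappa$ is only logarithmic, and the lower bound shows that this improvement must be paid for in the number of agents.
For example, when $\kappa=N$, reaching a small constant error takes about $N^{1/3}$ rounds.
When the weights are unbounded, it takes $\Omega(N/\ln N)$ rounds.
In a zero-sum network of any size, $O(1)$ rounds suffice.
A cube root also arises from width reduction for maximum flow \cite{christiano}; in our setting it is forced by a matching lower bound.

\section{Preliminaries}\label{sec:prelim}

Let $\bar A$ be the skew-symmetric matrix with blocks $A^{(ij)}$ and zero diagonal blocks, let $\bar P=\diag(P_1,P_2,\dots)$, and let $\bar b$ stack the vectors $b_i$.
With $G=\bar P\bar A$, the joint gradient at $z$ is $Gz-\bar b$, and $z$ is a Nash equilibrium exactly when this vector vanishes.
Following \cite{bailey}, we take the \emph{error} of $z$ to be the Nash residual $\norm{Gz-\bar b}$.
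Unmarked norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change between statements.

\begin{definition}
A game is normalized if $\norm{G}\le1$ and it has a Nash equilibrium $z^*$ with $\norm{z^*}\le1$.
It is $\kappa$-conditioned if $\lambda_{\max}(\bar P)\le\kappa\,\lambda_{\min}(\bar P)$.
\end{definition}

Normalization only fixes the units.
If instead $\norm{G}\le L$ and the initial strategy is within distance $R$ of an equilibrium, then all of our error bounds are multiplied by $LR$.

\subsection{Learning from Gradient Feedback}

A \emph{$T$-round algorithm} knows $T$, $\kappa$, and the dimensions of the strategy spaces.
In each round it selects a joint strategy $z$, based on everything observed so far, and observes $Gz-\bar b$ exactly.
After $T$ rounds it outputs any joint strategy.
We count only rounds, and we allow the algorithm to pool the observations of all agents.
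Our lower bounds therefore also apply to decentralized dynamics with any averaging scheme.
After one round at $z=0$, the algorithm knows $\bar b$, and every later round supplies one product with $G$.

We write $E(T,\kappa)$ for the infimum, over randomized $T$-round algorithms, of the worst expected error on normalized $\kappa$-conditioned games of any dimensions.

\subsection{Weighted Zero-Sum Stars}

\begin{definition}
A star game has a center with strategy $y\in\R^D$, where $D$ is arbitrary, and $N\geq 2$ leaves with strategies $x_1,\dots,x_N\in\R$.
Leaves interact only with the center.
The transformations are $p_0I$ for the center and $p_i$ for leaf $i$, where $p_0,\dots,p_N>0$.
\end{definition}

Let $B$ be the matrix with rows $p_iA^{(i0)}$, let $m_i=p_0/p_i$, and let $M=\diag(m_1,\dots,m_N)$.
For some vectors $b$ and $c$, the gradients of the leaves and of the center are respectively
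\begin{align*}
By-b\qquad\text{and}\qquad c-B^\tp Mx. \tag{Star Game}
\end{align*}
Every matrix $B$ and positive diagonal matrix $M$ arise in this way.
We call $m_i$ the \emph{weight} of leaf $i$.
In a normalized $\kappa$-conditioned star game,
\begin{align*}
\norm{B},\ \norm{B^\tp M}\le1,\qquad \frac1\kappa\le m_i\le\kappa,\qquad b=By^*,\qquad c=B^\tp Mx^*,\qquad \norm{x^*},\ \norm{y^*}\le1 .
\end{align*}
We write $\Est(T,N,\kappa)$ for the infimum, over \emph{deterministic} $T$-round algorithms, of the worst error on these games.

\section{Optimality of Alternating Gradient Descent}\label{sec:general}

In this section, we determine $E(T,\kappa)$ up to a factor that tends to $1$ as $T\to\infty$, uniformly in $\kappa$.

\begin{theorem}\label{thm:general}
Let $\kappa\ge1$, $T\ge2$, and $n=\lfloor T/2\rfloor$. Then
\begin{align*}
\frac{1}{(1+n^{-1/3})^{3}}\min\left\{1,\frac{\sqrt\kappa}{T}\right\}\ \le\ E(T,\kappa)\ \le\ \min\left\{1,\frac{\sqrt\kappa}{T}\right\}.
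\end{align*}
The upper bound is achieved deterministically, and the lower bound holds for 2-agent games.
\end{theorem}

\subsection{Using the Largest Learning Rate}

Algorithm \ref{alg:half} is the duplicated-agent algorithm of \cite{bailey} with learning rate $2$ and two changes.
One copy of the agents drops the linear term from its gradient, and the first step has half the usual length and half the usual weight in the average.
The half step removes the divergence that \cite{bailey} exhibits at the critical learning rate.

\begin{varalgorithm}{HalfAltGD}
\caption{Alternating gradient descent with an initial half step}\label{alg:half}
\begin{algorithmic}[1]
\State $y^0:=0$ and $x^1:=Gy^0-\bar b$
\For{$t=1,\dots,n$}
\State $y^t:=y^{t-1}+2Gx^t$
\State $x^{t+1}:=x^t+2(Gy^t-\bar b)$ \Comment{For $t=n$, used only in the analysis}
\EndFor
\State \Return $\bar y:=(y^0+2y^1+\dots+2y^n)/(2n+1)$
\end{algorithmic}
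\end{varalgorithm}

\begin{proposition}\label{prop:upper}
In a normalized $\kappa$-conditioned game, Algorithm \ref{alg:half} uses $2n$ rounds and has error at most $\sqrt\kappa/(2n+1)$.
\end{proposition}

\begin{proof}
The rounds are played at $y^0,x^1,\dots,y^{n-1},x^n$.
Summing the updates of $x$ gives $G\bar y-\bar b=x^{n+1}/(2n+1)$.

The matrix $\bar P^{-1/2}G\bar P^{1/2}$ is skew-symmetric.
Hence $G$ has a complex eigenbasis that is orthonormal for the inner product defined by $\bar P^{-1}$.
Since $\norm{G}\le1$, each eigenvalue has the form $\mathrm{i}\sin\phi$ with $\phi$ real.
Let $\xi$ be the corresponding coordinate of $y^0-z^*$.
By induction, the coordinates of $y^t-z^*$ and $x^{t+1}$ are $\cos(2t\phi)\,\xi$ and $\mathrm{i}\sin((2t+1)\phi)\,\xi$, because
\begin{align*}
\cos(2t\phi)-\cos((2t-2)\phi)&=-2\sin\phi\,\sin((2t-1)\phi),\\
\sin((2t+1)\phi)-\sin((2t-1)\phi)&=2\sin\phi\,\cos(2t\phi).
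\end{align*}
Thus $\ip{x^{n+1}}{\bar P^{-1}x^{n+1}}\le\ip{z^*}{\bar P^{-1}z^*}$, and so $\norm{x^{n+1}}\le\sqrt\kappa$.
\end{proof}

The Chebyshev polynomial in this proof is the one underlying \cite{nemirovsky}.
Since $2\lfloor T/2\rfloor+1\ge T$ and the output $0$ has error at most $1$, the upper bound in Theorem \ref{thm:general} follows.

\begin{remark}\label{rem:known}
If $\bar P$ is known, then one round supplies a product with $G^\tp=-\bar P^{-1}G\bar P$.
Replace $Gx^t$ by $-G^\tp x^t$ in Algorithm \ref{alg:half}.
The same induction, now along singular vectors of $G$ with singular value $\sin\phi$, gives error at most $1/(2n+1)$ for every $\kappa$.
\end{remark}

\subsection{A Hard 2-Agent Game}

Let $\mathcal K_t=\spn\{G^s\bar b:0\le s<t\}$.
We first construct a game in which every point of $\mathcal K_T$ has large error.
Its transformations are rank-one perturbations of the identity.
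They act on directions that the underlying zero-sum matrix nearly annihilates, so they magnify the error while barely changing $\norm{G}$.

\begin{lemma}\label{lem:krylov}
Let $\kappa\geq 1$, $T\ge2$, and $n=\lfloor T/2\rfloor$.
There is a normalized $\kappa$-conditioned game on $\R^{n+1}\times\R^{n+1}$, with $b_2=0$, in which every point of $\mathcal K_T$ has error at least $(1+n^{-1/3})^{-2}\min\{1,\sqrt\kappa/T\}$.
\end{lemma}

\begin{proof}
Let $a=n^{-1/3}/2$, and let $e_0,\dots,e_n$ be the standard basis.
Let $L$ be the lower bidiagonal matrix with diagonal $(a,\frac12,\dots,\frac12,a)$ and subdiagonal entries $-\frac12$.
Then $\norm{L}\le1$.
With $\sigma^2=n+1/(4a^2)=n(1+2a)$, the unit vectors
\begin{align*}
v=\frac1\sigma\Big(1,\dots,1,\frac1{2a}\Big),\qquad w=\frac1\sigma\Big(\frac1{2a},1,\dots,1\Big)
\end{align*}
satisfy
\begin{align}\label{eq:vw}
Lv=\frac a\sigma e_0,\qquad L^\tp w=\frac a\sigma e_n,\qquad \ip{w}{Lv}=\frac1{2\sigma^2}.
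\end{align}
Define $p\ge1$ by $p^2=\min\{\sqrt\kappa,2\sigma^2\}$, and let $U=I+(p-1)ww^\tp$ and $V=I+(p-1)vv^\tp$.
Consider the game with
\begin{align*}
P_1=U^2,\qquad P_2=V^{-2},\qquad A^{(12)}=U^{-1}LV,\qquad b_1=ULVv,\qquad b_2=0 .
\end{align*}
The condition number of $\bar P$ is $p^4\le\kappa$, the point $(0,v)$ is a Nash equilibrium, and
\begin{align*}
G(x,y)=\big(ULVy,\ -V^{-1}L^\tp U^{-1}x\big).
\end{align*}

We have $\norm{V^{-1}L^\tp U^{-1}}\le1$.
Write $ULV$ as a $2\times2$ block matrix from $\R v\oplus v^\perp$ to $\R w\oplus w^\perp$.
By \eqref{eq:vw}, its diagonal blocks have norms at most $p^2/(2\sigma^2)\le1$ and $1$.
Its off-diagonal blocks have norms at most $pa/\sigma\le2a$.
Thus $\norm{G}\le1+2a$.

In the coordinates $x=Ux'$ and $y=V^{-1}y'$, the map $G$ becomes $(x',y')\mapsto(Ly',-L^\tp x')$, and $\bar b$ becomes a multiple of $(e_0,0)$.
The matrix $L^\tp$ preserves $\spn\{e_0,\dots,e_j\}$, and $L$ enlarges it by one coordinate.
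Hence every $(x,y)\in\mathcal K_T$ has $y'\in\spn\{e_0,\dots,e_{n-1}\}$.
For such a point, $\ip{w}{ULVy}=p\ip{L^\tp w}{y'}=0$, and its error is at least
\begin{align*}
\ip{w}{b_1}=\frac{p^2}{2\sigma^2}\ge\frac1{1+2a}\min\left\{1,\frac{\sqrt\kappa}{T}\right\}.
\end{align*}
Dividing $A^{(12)}$ and $b_1$ by $1+2a=1+n^{-1/3}$ normalizes the game.
\end{proof}

\subsection{The Bound $\sqrt{\kappa}/T$ is Tight}

To handle algorithms that leave $\mathcal K_T$, we take many copies of the game and rotate each agent's coordinates at random.
This is a version of the reduction from adaptive algorithms to block Krylov methods in \cite{chewi,derezinski}.
Our matrices are not symmetric, so we give a direct proof in Appendix \ref{app:lift}.

\begin{lemma}\label{lem:lift}
Suppose that every point of $\mathcal K_T$ has error at least $\varepsilon$ in a normalized $\kappa$-conditioned game on $\R^k\times\R^k$ with $b_2=0$.
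For every positive integer $d$, there is a distribution over normalized $\kappa$-conditioned games on $\R^{kd}\times\R^{kd}$ under which every $T$-round algorithm has expected error at least $(1-2k(T+1)/d)\,\varepsilon$.
\end{lemma}

Applying Lemma \ref{lem:lift} to the game of Lemma \ref{lem:krylov}, with $d$ large enough that the first factor is at least $(1+n^{-1/3})^{-1}$, proves the lower bound in Theorem \ref{thm:general}.

\section{An Algorithm for Weighted Zero-Sum Stars}\label{sec:starUpper}

The games of Section \ref{sec:general} hide the eigenvectors of the transformations.
In a star game, only the eigenvalues are hidden.
We show that this reduces the dependence on $\kappa$ to a logarithm.

\begin{theorem}\label{thm:starUpper}
For $\kappa\ge1$ and $1\le T\le N$, we have $\Est(T,N,\kappa)\le C\sqrt N\,\ln(\kappa N)/T^{3/2}$.
\end{theorem}

The gradients of the leaves depend only on $y$, and the gradient of the center depends only on $x$.
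After one round at the origin to learn $b$ and $c$, we treat the two separately.

\subsection{Finding the Center's Strategy}

In alternating gradient descent, a leaf's strategy is a linear function of its cumulative gradient.
A leaf of small weight must therefore accumulate a large gradient before it affects the center.
We instead let each leaf respond exponentially.
For a number of iterations $n$, let $h=\sqrt{6/n}$ and $\beta_k=2^{-k}/(2h)$, and define
\begin{align*}
\Phi(u,V)=\frac{h^2}{\kappa}\sum_{k=0}^\infty\left(e^{-\beta_k^2V}\cosh(\beta_ku)-1\right).
\end{align*}
This is a mixture of second-order exponential potentials, as in \cite{cesa,koolen}.
We use it with an optimistic prediction, as in \cite{rakhlin}.
In Algorithm \ref{alg:exp}, superscripts index iterations, and squares and $\partial_u\Phi$ are applied coordinatewise.

\begin{varalgorithm}{ExpAltGD}
\caption{Alternating updates with exponential responses by the leaves}\label{alg:exp}
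\begin{algorithmic}[1]
\State $y^0:=0$, $r^0:=-b$, and $u^0:=V^0:=0\in\R^N$
\For{$t=1,\dots,n$}
\State $x^t:=\partial_u\Phi(u^{t-1}+r^{t-1},V^{t-1})$
\State $\lambda_t:=h/\max\{h,\norm{B^\tp Mx^t}\}$ \Comment{One round}
\State $y^t:=y^{t-1}-\lambda_tB^\tp Mx^t$
\State $r^t:=By^t-b$ \Comment{One round}
\State $u^t:=u^{t-1}+\lambda_tr^t$ and $V^t:=V^{t-1}+(r^t-r^{t-1})^2$
\EndFor
\State \Return $\bar y:=\sum_t\lambda_ty^t\big/\sum_t\lambda_t$
\end{algorithmic}
\end{varalgorithm}

\begin{lemma}\label{lem:leaves}
For $1\le n\le N$, Algorithm \ref{alg:exp} uses $2n$ rounds and gives $\norm{B\bar y-b}\le12\sqrt N\ln(3\kappa^2n)/n^{3/2}$.
\end{lemma}

\begin{proof}
We first prove an inequality for each leaf that does not involve its weight.
Suppose that $r=\rho+\delta$, $|\beta\delta|\le1/2$, and $0\le\lambda\le1$. Then
\begin{align*}
e^{\lambda\beta r-\beta^2\delta^2}-1
\le\lambda\big(e^{\beta r-\beta^2\delta^2}-1\big)
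\le\lambda\big(e^{\beta\rho}(1+\beta\delta)-1\big)
\le\lambda\beta r\,e^{\beta\rho}.
\end{align*}
The first inequality uses $\lambda\le1$ and convexity, the second uses $e^{s-s^2}\le1+s$ for $s\ge-1/2$, and the third uses $e^s-1\le se^s$.
Multiply by $e^{\beta u-\beta^2V}$, average over $\beta=\pm\beta_k$, and sum over $k$.
For $|\delta|\le h$, this gives
\begin{align*}
\Phi(u+\lambda r,V+\delta^2)-\Phi(u,V)\le\lambda r\,\partial_u\Phi(u+\rho,V).
\end{align*}
Since $\norm{r^t-r^{t-1}}\le\norm{y^t-y^{t-1}}\le h$, the inequality applies to every leaf in every iteration. Therefore
\begin{align}\label{eq:ledger}
\Phi(u_i^n,V_i^n)\le\sum_{t=1}^n\lambda_tx_i^tr_i^t\qquad\text{for each leaf } i.
\end{align}

Next, let $Y=\sum_t\norm{y^t-y^{t-1}}^2$, so that $\sum_iV_i^n\le Y$.
Because $r^t=B(y^t-y^*)$,
\begin{align}\label{eq:energy}
\sum_{t=1}^n\lambda_t\ip{Mx^t}{r^t}=\sum_{t=1}^n\ip{y^{t-1}-y^t}{y^t-y^*}=\frac{\norm{y^*}^2-\norm{y^n-y^*}^2-Y}{2}\le\frac{1-Y}2 .
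\end{align}
Let $F_i=\Phi(u^n_i,V^n_i)+V^n_i/(3\kappa)$.
Since $\sum_k\beta_k^2=1/(3h^2)$ and $e^{-s}\ge1-s$,
\begin{align}\label{eq:F}
F_i\ge\frac{h^2}\kappa\sum_{k=0}^\infty e^{-\beta_k^2V_i^n}\big(\cosh(\beta_ku_i^n)-1\big)\ge0 .
\end{align}
Multiplying \eqref{eq:ledger} by $m_i\le\kappa$, summing over $i$, and applying \eqref{eq:energy} yields $\sum_im_iF_i\le1/2-Y/6$.
Hence $Y\le3$, and $F_i\le\kappa/2$ for every $i$.

For each $i$, take the smallest $k$ with $\beta_k^2V_i^n\le1$.
Then $\beta_k^{-2}\le4h^2+4V_i^n$.
By \eqref{eq:F}, $\cosh(\beta_ku_i^n)\le1+e\kappa^2n/12$, and so $\beta_k|u_i^n|\le\ln(3\kappa^2n)$.
Summing over the leaves,
\begin{align*}
\norm{u^n}\le2\sqrt{Nh^2+3}\,\ln(3\kappa^2n)\le6\sqrt{N/n}\,\ln(3\kappa^2n).
\end{align*}
Finally, each iteration with $\lambda_t<1$ contributes $h^2$ to $Y$, so there are at most $3/h^2=n/2$ of them.
Thus $\sum_t\lambda_t\ge n/2$, and the lemma follows from $B\bar y-b=u^n/\sum_t\lambda_t$.
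\end{proof}

\subsection{Finding the Leaves' Strategies}

Let $H=B^\tp M$.
To solve $Hx=c$, we would like to multiply by $H^\tp=MB$, but we can only multiply by $B$.
We compensate by normalizing each coordinate by its own history, as in AdaGrad \cite{duchi}.
This controls an $\ell_1$ norm, which we convert to a Euclidean norm with the following classical theorem.

\begin{theorem}[Kashin \cite{kashin}; Garnaev and Gluskin \cite{garnaev}]\label{thm:kashin}
For $1\le n\le N$, there is a subspace $W\subseteq\R^N$ of dimension at most $n$ such that $\norm{v}\le C\sqrt{\ln(eN/n)/n}\;\norm{v}_1$ for all $v\perp W$.
\end{theorem}

\begin{lemma}\label{lem:center}
For $1\le n\le N$, a deterministic algorithm finds $x$ with $\norm{Hx-c}\le C\sqrt N\ln(\kappa N)/n^{3/2}$ in at most $4n$ rounds.
\end{lemma}

\begin{proof}
Fix a subspace $W_1$ as in Theorem \ref{thm:kashin}, and learn $H$ on it in at most $n$ rounds.
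Let $\delta=1/(\kappa N)$, $U^0=0$, and $\psi^0_i=\delta$.
Given $W_t$, let $s^t$ be the shortest vector of the form $Hx-c$ with $x\in W_t$, and stop if $s^t=0$.
For $t=1,\dots,n$, define
\begin{align*}
g^t=\frac{Bs^t}{\norm{s^t}^2},\qquad U^t=U^{t-1}+g^t,\qquad \psi_i^t=\Big(\delta^2+(U_i^t)^2+\sum_{l=1}^t(g_i^l)^2\Big)^{1/2},
\end{align*}
and let $W_{t+1}=W_t+\spn\{U^t/\psi^t,\ g^t/\psi^t\}$, where division is coordinatewise.
Each iteration uses one product with $B$ and two with $H$.
We output a point $x\in W_{n+1}$ with residual $s^{n+1}$.
Let $\varepsilon=\norm{s^{n+1}}\le\norm{c}\le1$.
We may assume that $\varepsilon\ge1/N$, since $1/N\le\sqrt N/n^{3/2}$.

By minimality, $s^t\perp HW_t$. It follows that
\begin{align*}
Mg^t\perp W_t,\qquad \ip{Mg^t}{x^*}=\frac{\ip{s^t}{c}}{\norm{s^t}^2}=-1,\qquad \norm{s^t-s^{t+1}}^2=\norm{s^t}^2-\norm{s^{t+1}}^2 .
\end{align*}
In particular, $MU^n\perp W_1$ and $\ip{MU^n}{x^*}=-n$, so Theorem \ref{thm:kashin} gives
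\begin{align}\label{eq:kashin}
n\le\norm{MU^n}\le C\sqrt{\frac{\ln(eN)}{n}}\ \sum_im_i\psi_i^n .
\end{align}

It remains to bound the last sum.
The number $\psi_i^t$ is the norm of $a_t=(U_i^t,\delta,g_i^1,\dots,g_i^t,0,\dots,0)\in\R^{n+2}$, and $\norm{a_t-a_{t-1}}=\sqrt2|g_i^t|$.
Convexity of the norm and the inequality $\big\lVert a/\norm a-a'/\norm{a'}\big\rVert\le2\norm{a-a'}/\norm a$ give
\begin{align*}
\psi_i^t-\psi_i^{t-1}\le g_i^t\,\frac{U_i^t+g_i^t}{\psi_i^t},\qquad
\left|\frac{U_i^t}{\psi_i^t}-\frac{U_i^{t-1}}{\psi_i^{t-1}}\right|\le2\sqrt2\,\frac{|g_i^t|}{\psi_i^t}.
\end{align*}
Let $d^t=(U^t+g^t)/\psi^t-U^{t-1}/\psi^{t-1}$, so that $|d_i^t|\le4|g_i^t|/\psi_i^t$.
Since $U^{t-1}/\psi^{t-1}\in W_t$ and $d^t\in W_{t+1}$,
\begin{align}\label{eq:psi}
\sum_im_i(\psi_i^t-\psi_i^{t-1})\le\ip{Mg^t}{d^t}=\frac{\ip{s^t-s^{t+1}}{Hd^t}}{\norm{s^t}^2}\le\frac{\norm{s^t-s^{t+1}}}{\norm{s^t}^2}\,\norm{d^t}.
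\end{align}
The two factors on the right satisfy
\begin{align*}
\sum_t\frac{\norm{s^t-s^{t+1}}^2}{\norm{s^t}^4}&\le\sum_t\left(\frac1{\norm{s^{t+1}}^2}-\frac1{\norm{s^t}^2}\right)\le\frac1{\varepsilon^2},\\
\sum_t\norm{d^t}^2&\le16\sum_i\ln\Big(1+\delta^{-2}\sum_t(g_i^t)^2\Big)\le16N\ln(1+\kappa^2N^5),
\end{align*}
where the last step uses $|g_i^t|\le1/\varepsilon\le N$.
Summing \eqref{eq:psi} and applying the Cauchy--Schwarz inequality,
\begin{align*}
\sum_im_i\psi_i^n\le1+\frac4\varepsilon\sqrt{N\ln(1+\kappa^2N^5)}\le\frac5\varepsilon\sqrt{N\ln(1+\kappa^2N^5)} .
\end{align*}
Substituting this into \eqref{eq:kashin} and solving for $\varepsilon$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:starUpper}]
For $T\ge7$, play one round at the origin and then apply Lemmas \ref{lem:leaves} and \ref{lem:center} with $n=\lfloor(T-1)/6\rfloor$.
For $T\le6$, output $0$.
\end{proof}

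\section{A Lower Bound for Weighted Zero-Sum Stars}\label{sec:starLower}

In this section, we show that the better of Proposition \ref{prop:upper} and Theorem \ref{thm:starUpper} is nearly optimal among deterministic algorithms.

\begin{theorem}\label{thm:starLower}
For $\kappa\ge2$ and $1\le T\le N/(4\log_2(2N))$,
\begin{align*}
\Est(T,N,\kappa)\ge\frac1C\min\left\{1,\ \frac{\sqrt\kappa}{T\sqrt{\ln N}},\ \frac{\sqrt N\,\ln\kappa}{T^{3/2}\ln^2N}\right\}.
\end{align*}
\end{theorem}

We cannot rotate the leaves' coordinates as in Section \ref{sec:general}, because $M$ must remain diagonal.
Instead, an adversary fixes the weights of a few leaves in each round and answers as though the other leaves were disconnected from the center.
At the end, it connects the remaining leaves through a direction that the center has never played.
The difficulty is to make the effects of all leaves on that direction cancel in every past round, while keeping both $\norm{B}$ and $\norm{y^*}$ small.

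Let $K=2T\log_2(2N)$, so that $K\le N/2$.
The construction has two parameters: a number $N'$ of active leaves and a rate $q$ at which their weights decay.

\begin{proposition}\label{prop:adversary}
Let $N'$ be an integer with $2K\le N'\le N$, and let $0<q\le1$ satisfy $q^K\ge1/\kappa$. Then
\begin{align*}
\Est(T,N,\kappa)\ge\frac1{14}\min\left\{1,\frac{\sqrt{N'/T}}{\Lambda}\right\},\qquad\text{where }\ \Lambda=\min\left\{K,\frac1{1-q}\right\}+\frac{N'}{\kappa q^K}
\end{align*}
and $1/0=\infty$.
\end{proposition}

We prove Proposition \ref{prop:adversary} in Sections \ref{sec:reveal}--\ref{sec:complete}.
The inactive leaves have zero payoffs and weight $1$, and we omit their coordinates.

\subsection{Revealing Few Weights}\label{sec:reveal}

The adversary maintains a set $S$ of \emph{revealed} leaves with fixed weights $m_i$, a subspace $X\subseteq\R^{N'}$, and a list of \emph{columns} $\zeta_1,\zeta_2,\ldots\in\R^{N'}$.
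Initially $S=\emptyset$, $X=\{0\}$, and the list is empty.
Let $\mu=q^{|S|}$.
To \emph{reveal} a leaf $i\notin S$ is to set $m_i=\mu$ and then add $i$ to $S$.
Define the quadratic forms
\begin{align*}
|x|_S^2=\sum_{i\in S}m_i^2x_i^2,\qquad |x|_+^2=|x|_S^2+\mu^2\sum_{i\notin S}x_i^2 .
\end{align*}
Revealing $i$ adds $\mu^2x_i^2$ to the first form and does not increase the second.
We maintain the invariant
\begin{align}\label{eq:inv}
\mu|x_i|\le|x|_S\qquad\text{for all }x\in X\text{ and }i\notin S,
\end{align}
which implies that $|\cdot|_S$ is a norm on $X$.

To \emph{insert} a vector $x$, do nothing if $x\in X$.
Otherwise, let $X'=X+\R x$ and $j=\dim X'$, and proceed as follows.
\begin{enumerate}
\item Choose $d\in X'\setminus X$ orthogonal to $X$ with respect to $|\cdot|_S$. Reveal a leaf $i\notin S$ that maximizes $|d_i|$.\label{step:pivot}
\item While \eqref{eq:inv} fails for some vector of $X'$ and some leaf, reveal that leaf.\label{step:repair}
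\item For the resulting set $S$, choose $d^j\in X'$ orthogonal to $X$ with respect to $|\cdot|_S$, with $|d^j|_S=1$.
Create the column $\zeta_j$ with entries $m_id^j_i$ for $i\in S$ and $0$ elsewhere. Replace $X$ by $X'$.
\end{enumerate}
Each column is a unit vector supported on leaves that were revealed when it was created.
Hence, however the remaining weights are later chosen,
\begin{align}\label{eq:tri}
\ip{Md^j}{\zeta_j}=1,\qquad \ip{Md^l}{\zeta_j}=0\quad\text{for }l<j .
\end{align}
Since $X$ is spanned by the vectors $d^l$, every column created after the insertion of $x$ is complete is orthogonal to $Mx$.

The next lemma uses a determinant potential, in the manner of online row sampling \cite{cohen} and online $\ell_\infty$ subspace embeddings \cite{woodruff}.
Here, the subspace grows during the process.

\begin{lemma}\label{lem:few}
For $j\le2T$, the creation of the first $j$ columns reveals at most $j\log_2(2N)\le K$ leaves.
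\end{lemma}

\begin{proof}
By induction on $j$ and the bound $K\le N'/2$, step \ref{step:pivot} always has a leaf available.
Let $\Delta\geq 1$ be the Gram determinant of a basis of the current subspace under $|\cdot|_+$, divided by its Gram determinant under $|\cdot|_S$.
This ratio does not depend on the basis, and initially $\Delta=1$.

In step \ref{step:pivot}, extend a basis of $X$ by $d$, and let $S$ and $\mu$ denote their values before $i$ is revealed.
The numerator of $\Delta$ grows by a factor of at most $|d|_+^2\le|d|_S^2+N\mu^2d_i^2$.
Let $\Gamma$ be the old Gram matrix of $X$ under $|\cdot|_S$, and let $J=\diag(\Gamma,|d|_S^2)$.
For a vector $w$ whose last entry is $\mu d_i$, the new denominator is
\begin{align*}
\det(J+ww^\tp)=\det J+w^\tp\operatorname{adj}(J)\,w\ge\big(|d|_S^2+\mu^2d_i^2\big)\det\Gamma .
\end{align*}
This is positive because $d\ne0$.
Thus step \ref{step:pivot} multiplies $\Delta$ by at most $N$.

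Revealing a leaf $i$ in step \ref{step:repair} multiplies the denominator by $1+\max_{x\in X'\setminus\{0\}}\mu^2x_i^2/|x|_S^2>2$ and does not increase the numerator.
Since $\Delta\ge1$, step \ref{step:repair} reveals at most $j\log_2N$ leaves in total.
Step \ref{step:pivot} reveals $j$ more.
\end{proof}

\subsection{Keeping the Payoff Matrix Bounded}

Many columns might point in nearly the same direction, which would make the payoff matrix large.
We prevent this by inserting additional vectors.
The adversary maintains an orthonormal set of \emph{frozen} vectors, initially empty.
Let $\Pi$ be the projection onto their orthogonal complement, and let $\Sigma=\sum_j\Pi\zeta_j\zeta_j^\tp\Pi$.

When the algorithm plays $(x^t,y^t)$, the adversary inserts $x^t$.
Then, while $\norm{\Sigma}>2$, it freezes a top unit eigenvector $f$ of $\Sigma$ and inserts $M^{-1}f$.
Each frozen vector lies in the span of the existing columns and is therefore supported on $S$, so $M^{-1}f$ is well defined.
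Once this insertion is complete, all later columns are orthogonal to $f$.

\begin{lemma}\label{lem:norm}
Over $T$ rounds, at most $2T$ columns are created, and the matrix $Z=[\zeta_1\ \zeta_2\ \cdots]$ satisfies $\norm{Z}\le1+\sqrt3$.
\end{lemma}

\begin{proof}
Let $\tilde\zeta_j=\Pi\zeta_j$, using the projection at the time $\zeta_j$ is created.
Creating this column adds $\tilde\zeta_j\tilde\zeta_j^\tp$ to $\Sigma$, which increases the trace by at most $1$.
Freezing $f$ subtracts $\lambda_fff^\tp$, where $\lambda_f>2$ is its eigenvalue.
At the time of the $k$th freeze, there are at most $T+k-1$ columns.
Thus $2k<T+k-1$, and at most $2T$ columns are ever created.

If $\norm\Sigma\le2$ before an insertion, then afterwards its largest eigenvalue is at most $3$, and its second largest is at most $2$ by interlacing.
One freeze therefore restores $\norm\Sigma\le2$.
By induction, this bound holds before every insertion, and every $\lambda_f$ is at most $3$.
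At the end,
\begin{align*}
\sum_j\tilde\zeta_j\tilde\zeta_j^\tp=\Sigma+\sum_f\lambda_fff^\tp ,
\end{align*}
and the terms on the right have mutually orthogonal ranges.
Hence $\tilde Z=[\tilde\zeta_1\ \tilde\zeta_2\ \cdots]$ has norm at most $\sqrt3$.

Finally, $\zeta_j-\tilde\zeta_j$ is zero unless $\zeta_j$ was created by inserting $M^{-1}f$ for a frozen vector $f$, in which case it equals $\ip{f}{\zeta_j}f$.
Each $f$ creates at most one column.
The columns of $Z-\tilde Z$ are therefore orthogonal with norms at most $1$, and $\norm{Z-\tilde Z}\le1$.
\end{proof}

\subsection{Completing the Game}\label{sec:complete}

\begin{proof}[Proof of Proposition \ref{prop:adversary}]
Fix a deterministic $T$-round algorithm.
Let $D=3T+2$ and $R=\sqrt{2N'+8T\Lambda^2}$, and let $\mathbf 1\in\R^{N'}$ be the all-ones vector.
In round $t$, the adversary processes $x^t$ as described above.
For each new column $\zeta_j$, it chooses a unit vector $v_j\in\R^D$ orthogonal to $v_1,\dots,v_{j-1}$ and to $y^1,\dots,y^t$.
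It then reports the gradients
\begin{align}\label{eq:answers}
\frac13\sum_j\ip{v_j}{y^t}\zeta_j-\frac{\mathbf 1}{3R}\qquad\text{and}\qquad-\frac13\sum_j\ip{\zeta_j}{Mx^t}v_j ,
\end{align}
where the sums run over the columns created so far.
These expressions involve only revealed weights.

Suppose that the algorithm outputs $(\hat x,\hat y)$ and that there are $n\le2T$ columns.
Give every unrevealed leaf the weight $1/\kappa$.
By Lemma \ref{lem:few}, all weights lie in $[1/\kappa,1]$.

\emph{The hidden column.}
We correct $\mathbf 1$ on the revealed leaves to make it orthogonal to $MX$.
Let $r^0=\mathbf 1$, and for $j=1,\dots,n$ let
\begin{align*}
a_j=\ip{Md^j}{r^{j-1}},\qquad r^j=r^{j-1}-a_j\zeta_j .
\end{align*}
By \eqref{eq:tri}, $r=r^n$ is orthogonal to every $Md^j$, and hence to every $Mx^t$.
Moreover, $r\neq0$, because it equals $1$ on the unrevealed leaves.

Let $S_j$ and $\mu_j$ be the values of $S$ and $\mu$ when $\zeta_j$ was created.
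The vector $r^{j-1}$ equals $1$ outside $S_j$, so $a_j=\alpha_j+\theta_j$, where
\begin{align*}
\alpha_j=\ip{\zeta_j}{r^{j-1}},\qquad\theta_j=\sum_{i\notin S_j}m_id^j_i .
\end{align*}
By \eqref{eq:inv}, $|d^j_i|\le1/\mu_j$ for $i\notin S_j$.
At most $K$ leaves are revealed later, and their weights are $\mu_j,q\mu_j,q^2\mu_j,\dots$.
The unrevealed leaves have total weight at most $N'/\kappa$, and $\mu_j\ge q^K$.
Therefore $|\theta_j|\le\Lambda$.
Since $\zeta_j$ is a unit vector,
\begin{align*}
\norm{r^j}^2=\norm{r^{j-1}}^2-2a_j\alpha_j+a_j^2=\norm{r^{j-1}}^2-\alpha_j^2+\theta_j^2 .
\end{align*}
Summing over $j$ gives $\norm r^2+\sum_j\alpha_j^2\le N'+2T\Lambda^2$.
Using $a_j^2\le2\alpha_j^2+2\theta_j^2$, we obtain
\begin{align}\label{eq:R}
\norm r^2+\sum_ja_j^2\le2N'+8T\Lambda^2=R^2 .
\end{align}

\emph{The game.}
Choose a unit vector $v\in\R^D$ orthogonal to $v_1,\dots,v_n$, to $y^1,\dots,y^T$, and to $\hat y$. Let
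\begin{align*}
B=\frac13\Big(\sum_j\zeta_jv_j^\tp+\frac{r}{\norm r}v^\tp\Big),\qquad b=\frac{\mathbf 1}{3R},\qquad c=0,\qquad y^*=\frac1R\Big(\sum_ja_jv_j+\norm r\,v\Big).
\end{align*}
By Lemma \ref{lem:norm}, $9\norm B^2\le(1+\sqrt3)^2+1<9$, and $\norm{B^\tp M}\le\norm B$ because $m_i\le1$.
We have $By^*=b$, and $\norm{y^*}\le1$ by \eqref{eq:R}.
With $p_0=1$ and $p_i=1/m_i$, this is a normalized $\kappa$-conditioned star game with equilibrium $(0,y^*)$.

The gradients of this game at $(x^t,y^t)$ are exactly \eqref{eq:answers}.
Indeed, $v$ and all vectors $v_j$ from later rounds are orthogonal to $y^t$, while $r$ and all columns from later rounds are orthogonal to $Mx^t$.
The algorithm therefore outputs $(\hat x,\hat y)$ on this game.
Since $\hat y\perp v$, the vector $B\hat y$ vanishes on the unrevealed leaves, of which there are at least $N'/2$. Thus
\begin{align*}
\norm{B\hat y-b}\ge\frac{\sqrt{N'/2}}{3R}=\frac{1}{6\sqrt{1+4T\Lambda^2/N'}}\ge\frac1{14}\min\left\{1,\frac{\sqrt{N'/T}}\Lambda\right\}.
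\end{align*}
This is the claimed bound.
\end{proof}

\subsection{The Optimal Number of Rounds}

\begin{proof}[Proof of Theorem \ref{thm:starLower}]
Suppose first that $\kappa\le N^2$.
Take $q=1$ and $N'=\min\{N,\lceil\kappa K\rceil\}\ge2K$.
Then $\Lambda\le3K$, and
\begin{align*}
\frac{\sqrt{N'/T}}\Lambda\ge\frac13\min\left\{\frac{\sqrt N}{K\sqrt T},\ \sqrt{\frac{\kappa}{KT}}\right\}.
\end{align*}
The result follows from Proposition \ref{prop:adversary}, since $K\le CT\ln N$ and $\ln\kappa\le2\ln N$.

Now suppose that $\kappa>N^2$.
Take $N'=N$ and $q=\kappa^{-1/(2K)}$, so that $q^K=\kappa^{-1/2}$ and $N'/(\kappa q^K)\le1$.
Since $1/(1-e^{-s})\le1+1/s$ for $s>0$, we have $\Lambda\le2+2K/\ln\kappa$. Hence
\begin{align*}
\frac{\sqrt{N'/T}}\Lambda\ge\frac14\min\left\{1,\ \frac{\sqrt N\ln\kappa}{K\sqrt T}\right\},
\end{align*}
and Proposition \ref{prop:adversary} again gives the result.
\end{proof}

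\begin{corollary}\label{cor:rounds}
There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$.
Up to constants and powers of $\ln N$, the least number of rounds in which a deterministic algorithm can guarantee error $\varepsilon$ on normalized $\kappa$-conditioned star games with $N$ leaves is
\begin{align*}
\min\left\{N,\ \frac{\sqrt\kappa}{\varepsilon},\ \left(\frac{N\ln^2\kappa}{\varepsilon^2}\right)^{1/3}\right\}.
\end{align*}
\end{corollary}

\begin{proof}
Take $\varepsilon_0<1/C$, with $C$ as in Theorem \ref{thm:starLower}.
If error $\varepsilon$ can be guaranteed in $T$ rounds, then either $T>N/(4\log_2(2N))$, or one of the last two terms in that theorem is at most $C\varepsilon$.
This gives the lower bound.

For the upper bound, $2N+1$ rounds determine the whole game.
One round finds $b$ and $c$, the next $N$ find $B^\tp M$ and hence the row space of $B$, and the last $N$ find $B$ on its row space.
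The other two terms come from Proposition \ref{prop:upper} and Theorem \ref{thm:starUpper}.
\end{proof}

\section{Conclusion}

We have shown that, in unrestricted dimension, passing from zero-sum to positive-negative definite games with unknown transformations multiplies the optimal number of rounds by $\sqrt\kappa$.
A variant of alternating gradient descent is optimal for this class, including its leading constant.
In stars with one-dimensional leaves and scalar transformations, the dependence on $\kappa$ can be made logarithmic, and deterministic algorithms must then pay roughly the cube root of the number of agents.
That lower bound applies to any class of weighted zero-sum networks that contains these stars.
We do not know a matching upper bound for general networks, or whether randomization improves the rate for stars.

\appendix

\section{Proof of Lemma \ref{lem:lift}}\label{app:lift}

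\begin{proof}
Identify each agent's new strategy space with $\R^k\otimes\R^d$, the space of $k\times d$ matrices, and fix a unit vector $e\in\R^d$.
Let $O_1$ and $O_2$ be independent Haar-distributed orthogonal maps of this space, and let $O=\diag(O_1,O_2)$.
The random game has matrix $O(G\otimes I)O^\tp$ and linear term $O(\bar b\otimes e)$.
Its transformations are $O_j(P_j\otimes I)O_j^\tp$, and $O(z^*\otimes e)$ is an equilibrium.
It is therefore normalized and $\kappa$-conditioned.
We may assume that $d>2k(T+1)$.
By conditioning on its random choices, we may also assume that the algorithm is deterministic.

We sample $O_1$ and $O_2$ as they are needed.
Let $E_j$ be the span of agent $j$'s components of all strategies and gradients so far.
Conditional on the history and on the restrictions of $O_j^\tp$ to $E_j$, the maps $O_j^\tp$ are independent uniform isometries from $E_j^\perp$ to $(O_j^\tp E_j)^\perp$.
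Draw $2(T+1)$ independent standard Gaussian $k\times d$ matrices in advance.
Suppose that agent $j$'s component of a new strategy, or of the output, lies outside $E_j$.
The image under $O_j^\tp$ of its normalized projection onto $E_j^\perp$ is then a uniform unit vector in $(O_j^\tp E_j)^\perp$.
We generate this image by projecting an unused Gaussian matrix onto that space and normalizing.
We then compute the gradient in the unrotated coordinates and, if necessary, extend $O_j$ to it by a uniform choice of image.
This procedure produces the correct joint distribution of the game and the play.

Let $W\subseteq\R^d$ be the span of the rows of all the Gaussian matrices, and let
\begin{align*}
\mathcal L_t=\mathcal K_t\otimes e+\R^{2k}\otimes W .
\end{align*}
Since $b_2=0$, each vector $G^s\bar b$ is supported on a single agent.
Hence $\mathcal L_t$ is closed under taking either agent's component.
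We claim that after $t$ rounds, $O_1^\tp E_1\oplus O_2^\tp E_2\subseteq\mathcal L_t$.
This is trivial for $t=0$.
If it holds for $t$, then the next unrotated strategy lies in $\mathcal L_t$, because it is a combination of earlier vectors and Gaussian matrices.
Applying $G\otimes I$ and subtracting $\bar b\otimes e$ gives a vector of $\mathcal L_{t+1}$, which proves the claim.

In the same way, the unrotated output lies in $z\otimes e+\R^{2k}\otimes W$ for some $z\in\mathcal K_T$.
Its gradient lies in $(Gz-\bar b)\otimes e+\R^{2k}\otimes W$.
Let $e'$ be the projection of $e$ onto $W^\perp$.
Projecting the gradient onto $\R^{2k}\otimes W^\perp$ shows that the error is at least $\norm{Gz-\bar b}\,\norm{e'}\ge\varepsilon\norm{e'}^2$.
Finally, $W$ is a uniformly random subspace of dimension $2k(T+1)$, so $\mathbb E\norm{e'}^2=1-2k(T+1)/d$.
\end{proof}

\end{document}
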